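# The Power of Regular Prophecies in the Verification of Message-Passing Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagatomi, Katsura, Kobayashi, Matsushita and Sakayori reduce the safety of message-passing programs to constrained Horn clauses (CHCs) by representing each channel as a list of timestamped future messages. Their reduction is complete, but a solver succeeds only if it can express a solution. We determine exactly when the clauses have a *regular* solution, given by finite automata that read the lists merged by time, over a finite partition of the data. This happens if and only if the program has a regular inductive invariant on *spawn trees*, which record how threads were created and in which order messages reached each thread. The theorem covers their whole language, with unbounded thread creation and unbounded FIFO queues. Every global invariant definable in counting monadic second-order logic over such a partition therefore yields a thread-modular solution, and modular solutions prove strictly more programs. In contrast, we give a safe finite-state program whose clauses have no solution built from linear arithmetic and functions of individual lists. We also give a sound and complete translation without timestamps. It has the same regular proof power, and finite-valued catamorphisms express its regular solutions.

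## 1 Introduction

We study which message-passing programs can be verified by prophecy-based reduction to CHC solving. Building on RustHorn [17], Nagatomi et al. [19] translate each program point into a predicate over the lists of messages that its channels will carry. Timestamps in the lists enforce causality. The resulting clauses are thread-modular, and they are satisfiable exactly when the program is safe.

For automation, a solution must also be expressible in the assertion language of a solver. The experiments in [19] identify the backend solvers as the bottleneck and call for better synthesis of recursive predicates. This leaves open which predicates are needed, and whether modularity destroys proofs that are easy on the global state.

Consider the program in Figure 1. The function `choose` returns an arbitrary number from 0 to 7. It is implemented by races between two helper threads.

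```rust
fn client(xs, ys, ack) {                fn server(xs, ys, ack) {
  loop {                                  let mut bad = false;
    match choose() {                      loop {
      0 => { xs.send(SKIP); }               let x = xs.recv();
      1 => { xs.send(0); ys.send(0); }      if x == END { assert!(!bad); return; }
      2 => { xs.send(0); ys.send(1); }      if x != SKIP {
      3 => { xs.send(1); ys.send(0); }        let y = ys.recv();
      _ => { xs.send(END); return; }          bad |= x == 1 && y == 1;
    }                                       }
    ack.recv();                             ack.send(0);
} }                                     } }
```
**Figure 1.** A safe finite-state program, with `SKIP` = 2 and `END` = 3.

The client never sends the pair (1, 1), so the assertion holds. No queue ever contains more than two messages. Nevertheless, we show that the clauses for this program have no solution obtained by summarizing each list by some integers and relating these by linear arithmetic. This holds whatever the summaries are, so no heuristic for choosing catamorphisms can help.

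There is a simple solution of another kind. Merge the server's lists by timestamp into one word. The server can fail only if this word deviates from the protocol that the client follows, and a finite automaton can detect a deviation. We call solutions of this kind *regular*, and we characterize the programs that have one.

Our contributions are as follows.

- **An exact characterization** (Theorem 4). For every program and every finite partition of its data, the clauses of [19] have a regular solution if and only if the program has a regular inductive invariant on spawn trees.
- **A translation without timestamps** (Theorems 3 and 4). It is sound and complete, and it has a regular solution for exactly the same programs. Its regular solutions need only finite-valued catamorphisms, whereas the original translation defeats all catamorphisms combined with linear arithmetic (Theorem 6).
- **Completeness relative to global invariants** (Theorems 7 and 10). Regular solutions prove strictly more programs than global invariants in counting monadic second-order logic. For programs and partitions definable in linear arithmetic, candidate solutions can be checked effectively. Searching for them decides safety of such programs when the data are finite, the depth is bounded, and each channel type is either bounded or carries only signals.

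Section 2 recalls the language and introduces spawn trees. Section 3 presents the two translations and the main theorems. Section 4 derives consequences for automated verification, and Section 5 discusses limits. Section 6 covers related work, and Section 7 concludes. The proofs are in the appendices.

## 2 Target Language

### 2.1 Syntax and Types

We use the language of [19]. A program is a finite set of definitions $f(\tilde x;\tilde c)=M$, with integer parameters $\tilde x$ and channel parameters $\tilde c$. Writing $a$ for arithmetic expressions and $g,g_1,g_2$ for tail calls, the bodies are

$$
\begin{aligned}
M ::={}& \mathtt{fail}\mid ()\mid g\mid \mathtt{if}\ a\ \mathtt{then}\ g_1\ \mathtt{else}\ g_2\mid \mathtt{send}(s,a);g\mid x\leftarrow\mathtt{recv}(r);g\\
\mid{}& \mathtt{new}(s,r);g\mid s'\leftarrow\mathtt{clone}(s);g\mid \mathtt{spawn}\ g_1;g_2 .
\end{aligned}
$$

Messages are integers. Each channel parameter is a sender or a receiver and is used linearly. That is, every body other than $\mathtt{fail}$ and $()$ passes on each endpoint in scope exactly once: to each branch of a conditional, and to one side of a spawn.

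The main function has only integer parameters, which range over a given set of initial values. A program is *linear* if this set and all arithmetic operations are Presburger-definable.

### 2.2 Operational Semantics

A *configuration* consists of a multiset of threads and a FIFO queue for each channel. A step executes one instruction of one thread. Sending appends to a queue, and receiving blocks on an empty queue. We keep finished threads as inert, which does not affect safety.

A configuration is *failed* if some thread has body $\mathtt{fail}$. A program is *safe* if no failed configuration is reachable. An *invariant* is a set of states that contains the initial states, is closed under steps, and contains no failed state.

**Calls.** Let $K$ be the largest number of channel parameters of a function, and fix $K$ sender names and $K$ receiver names. A *call* $\gamma=f(\tilde n;\tilde c)$ has integers $\tilde n$ and distinct names $\tilde c$, its *ports*. A call is *failed* if its body is $\mathtt{fail}$. A call that is neither failed nor finished has steps of one of the forms

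$$
\gamma',\qquad s!v.\gamma',\qquad r?v.\gamma',\qquad \mathsf{new}(s,r).\gamma',\qquad \mathsf{clone}(s',s).\gamma',\qquad \gamma_1\parallel\gamma_2 .
$$

The first form covers tail calls and conditionals. A receive has one step for each integer $v$. The names introduced by $\mathsf{new}$ and $\mathsf{clone}$ are the first ones that are not ports of $\gamma$.

**Moves.** An *output* is an event $s!v$, and an *input* is an event $r?v$. A *move* is an output $o$, an input $e$, or a pair $o+e$. A pair describes an output followed atomically by an input. Such pairs occur when both ends of a channel lie in the same part of the program.

**Spawn trees.** These are given by

$$
T::=\langle\gamma,w\rangle\mid T_1\parallel T_2\mid \mathsf{new}(s,r).T\mid\mathsf{clone}(s',s).T .
$$

The *mailbox* $w$ is a word of inputs on ports of $\gamma$. It lists the pending messages of the thread in order of arrival.

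A leaf has the ports of its call. The two sides of $\parallel$ have disjoint ports. The node $\mathsf{new}(s,r)$ binds the ports $s,r$ of $T$. The node $\mathsf{clone}(s',s)$ requires two distinct sender ports $s',s$ of $T$ and binds $s'$. A tree is *closed* if it has no ports, and *failed* if one of its calls is.

We write $T\cdot e$ for the tree obtained by appending the input $e$ to the mailbox of the leaf that owns its port, and extend this notation to words of inputs. At a spawn, $\pi_i$ keeps the events on the ports of side $i$ and erases the moves that become empty.

Transitions are labeled by moves or by $\tau$. The steps of $\gamma$ give the following transitions of $\langle\gamma,w\rangle$.

$$
\begin{array}{ll}
\gamma' & \xrightarrow{\tau}\langle\gamma',w\rangle\\
s!v.\gamma' & \xrightarrow{s!v}\langle\gamma',w\rangle\\
r?v.\gamma' & \xrightarrow{\tau}\langle\gamma',w_1w_2\rangle\quad\text{if } w=w_1(r?v)w_2\text{ and } r\text{ does not occur in }w_1\\
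\mathsf{new}(s,r).\gamma' & \xrightarrow{\tau}\mathsf{new}(s,r).\langle\gamma',w\rangle\\
\mathsf{clone}(s',s).\gamma'\quad & \xrightarrow{\tau}\mathsf{clone}(s',s).\langle\gamma',w\rangle\\
\gamma_1\parallel\gamma_2 & \xrightarrow{\tau}\langle\gamma_1,\pi_1w\rangle\parallel\langle\gamma_2,\pi_2w\rangle
\end{array}
$$

Outputs and $\tau$-transitions propagate upward unchanged, with two exceptions. A node $\mathsf{clone}(s',s)$ renames $s'!v$ to $s!v$. A node $\mathsf{new}(s,r)$ delivers the messages sent on $s$:

$$
T\xrightarrow{s!v}T'\quad\text{gives}\quad \mathsf{new}(s,r).T\xrightarrow{\tau}\mathsf{new}(s,r).(T'\cdot r?v).
$$

Finally, for every input $e$ on a port of $T$, we put $T\xrightarrow{e}T\cdot e$, and $T\xrightarrow{o+e}T'\cdot e$ whenever $T\xrightarrow{o}T'$.

The initial trees are the leaves $\langle\gamma,\varepsilon\rangle$ for initial calls $\gamma$. A closed tree determines a configuration: the leaves are the threads, the $\mathsf{new}$ nodes are the channels, and the queues arise by splitting each mailbox by receiver. By inspection of the rules, the $\tau$-transitions of a closed tree correspond exactly to the steps of its configuration. Hence a program is safe if and only if it has an invariant of closed spawn trees.

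A *coloring* $\kappa$ is a map with finite range on tuples of integers. We apply it to each message and to the tuple of integer arguments of each call. It is a *Presburger coloring* if its classes are Presburger-definable.

**Definition 1.** A set of closed spawn trees is *$\kappa$-regular* if a finite tree automaton decides membership in it from the colored tree. Each mailbox is written as a unary branch below its call.

## 3 Reductions to CHC Solving

We display the ground instances of all clauses. The clauses themselves arise by leaving integers and lists symbolic. In both translations, the Boolean flag $b$ prophesies a failure of the thread or of one of its descendants.

### 3.1 The Timestamped Translation

The translation of [19] has a predicate $F_f$ for each function $f$. Let $\ell$ map the ports of $\gamma=f(\tilde n;c_1,\dots,c_k)$ to lists of pairs (timestamp, value). We write $F_\gamma(b,t,\ell)$ for $F_f(b,t,\tilde n,\ell(c_1),\dots,\ell(c_k))$. The left column below gives the condition on $\gamma$ or its step.

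$$
\begin{array}{ll}
\text{always} & F_\gamma(\mathsf{false},t,\ell)\Leftarrow \ell\text{ is empty on all senders}\\
\text{failed} & F_\gamma(\mathsf{true},t,\ell)\Leftarrow \ell\text{ is empty on all senders}\\
\gamma' & F_\gamma(b,t,\ell)\Leftarrow F_{\gamma'}(b,t,\ell)\\
s!v.\gamma' & F_\gamma(b,t,\ell[s\mapsto(t',v){::}l])\Leftarrow t\le t'\land F_{\gamma'}(b,t',\ell[s\mapsto l])\\
r?v.\gamma' & F_\gamma(b,t,\ell[r\mapsto(t_0,v){::}l])\Leftarrow t_0<t'\land t\le t'\land F_{\gamma'}(b,t',\ell[r\mapsto l])\\
\mathsf{new}(s,r).\gamma' & F_\gamma(b,t,\ell)\Leftarrow \mathit{Sorted}(l)\land F_{\gamma'}(b,t,\ell[s\mapsto l,r\mapsto l])\\
\mathsf{clone}(s',s).\gamma'\ \ & F_\gamma(b,t,\ell)\Leftarrow \mathit{Merge}(l',l,\ell(s))\land F_{\gamma'}(b,t,\ell[s'\mapsto l',s\mapsto l])\\
\gamma_1\parallel\gamma_2 & F_\gamma(b_1\lor b_2,t,\ell_1\uplus\ell_2)\Leftarrow F_{\gamma_1}(b_1,t,\ell_1)\land F_{\gamma_2}(b_2,t,\ell_2)\\
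\text{initial} & \bot\Leftarrow F_\gamma(\mathsf{true},t,\emptyset)
\end{array}
$$

Here $\mathit{Sorted}$ means that the timestamps strictly increase, and $\mathit{Merge}$ is interleaving. We always give these two predicates their intended meaning. Erasing the timestamps gives the *untimed* translation, which [19] uses as a sound but incomplete fallback.

### 3.2 The Trace Translation

Our translation prophesies one list per thread. The atom $P_\gamma(b,w,u)$ concerns the call $\gamma$ with mailbox $w$, and $u$ lists the future moves on its ports. The atom abbreviates $P_f(b,\tilde n,w,u)$, with the names in $w$ and $u$ replaced by parameter positions.

A word of moves is *$(s,r)$-linked* if $s$ and $r$ occur in it only in moves of the form $s!v+r?v$. The function $\mathit{hide}$ deletes these moves. The clauses are as follows.

$$
\begin{array}{ll}
\text{always} & P_\gamma(\mathsf{false},w,\varepsilon)\\
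\text{always (arrival)} & P_\gamma(b,w,e\,u)\Leftarrow P_\gamma(b,w\,e,u)\\
\text{failed} & P_\gamma(\mathsf{true},w,\varepsilon)\\
\gamma' & P_\gamma(b,w,u)\Leftarrow P_{\gamma'}(b,w,u)\\
s!v.\gamma' & P_\gamma(b,w,(s!v)\,u)\Leftarrow P_{\gamma'}(b,w,u)\\
 & P_\gamma(b,w,(s!v+e)\,u)\Leftarrow P_{\gamma'}(b,w\,e,u)\\
r?v.\gamma' & P_\gamma(b,w_1(r?v)w_2,u)\Leftarrow r\text{ does not occur in }w_1\land P_{\gamma'}(b,w_1w_2,u)\\
\mathsf{new}(s,r).\gamma' & P_\gamma(b,w,\mathit{hide}(u))\Leftarrow u\text{ is }(s,r)\text{-linked}\land P_{\gamma'}(b,w,u)\\
\mathsf{clone}(s',s).\gamma'\ \ & P_\gamma(b,w,u[s/s'])\Leftarrow P_{\gamma'}(b,w,u)\\
\gamma_1\parallel\gamma_2 & P_\gamma(b_1\lor b_2,w,u)\Leftarrow P_{\gamma_1}(b_1,\pi_1w,\pi_1u)\land P_{\gamma_2}(b_2,\pi_2w,\pi_2u)\\
\text{initial} & \bot\Leftarrow P_\gamma(\mathsf{true},\varepsilon,\varepsilon)
\end{array}
$$

Like $\mathit{Merge}$, all the list operations used here are definable by CHCs, by structural recursion.

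### 3.3 Properties of the Translations

Suppose that all lists in $\ell$ are sorted. The *timeline* of $(t,\ell)$ is a word with one letter for each distinct time among $t$ and the timestamps of $\ell$, in increasing order. A letter records whether its time is $t$. For each port, it also records the color of the message with that timestamp, if there is one.

**Definition 2.** A solution of the timestamped clauses is *$\kappa$-regular* if, for each $f$, each $b$ and each color of $\tilde n$, the truth of $F_f$ on sorted lists is membership of the timeline in a regular language. A solution of the trace clauses is *$\kappa$-regular* if the same holds for $P_f$ and the colored word $w\#u$.

**Theorem 3 (Soundness and Completeness).** *A program is safe if and only if its trace clauses are satisfiable.*

**Theorem 4 (Regular Proof Power).** *For every program and every coloring $\kappa$, the following are equivalent.*

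1. *The timestamped clauses have a $\kappa$-regular solution.*
2. *The trace clauses have a $\kappa$-regular solution.*
3. *The program has a $\kappa$-regular invariant of spawn trees.*

Both theorems are proved in Appendix A. We outline the argument here.

A regular solution has finitely many left quotients. They serve as behavioral types for subtrees, and the closed trees with a non-failing type form a regular invariant. Conversely, a regular invariant induces a congruence of finite index on open trees, and the quotient transition system accepts a solution.

Timestamps cause a further difficulty, because different threads may order simultaneous events inconsistently. We resolve ties existentially among outputs and universally for inputs. This choice is preserved both by spawning and by connecting the two ends of a channel.

**Remark 5.** A regular solution of the trace clauses depends on $w$ and $u$ only through $\mu(w)$ and $\mu(u)$, for a morphism $\mu$ into a finite monoid. Such a $\mu$ is a finite-valued catamorphism.

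The auxiliary predicates can be treated in the same way. In each clause, express the operations on each list argument by a single structurally recursive predicate. Close its intended meaning under replacing lists by lists with the same $\mu$-value. Its recursive clauses remain valid because $\mu$ is a morphism. The main clauses remain valid because each list occurs in only one auxiliary atom.

For the timestamped translation, even arbitrary functions of individual lists do not suffice. A *measure constraint* is a Presburger formula or a polynomial inequality in

$$b,\ t,\ \tilde n,\ h_1(\ell(c_1)),\ \dots,\ h_k(\ell(c_k)),$$

where the $h_i$ are arbitrary functions from lists to tuples of integers.

Boolean combinations of measure constraints include the solutions obtained by catamorphism abstraction and linear arithmetic, as in Catalia [13]. They also include the quantifier-free list formulas of Spacer and Eldarica [11, 14], with size constraints, since equality of lists is equality of injective codes.

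We also allow *symbolic automatic relations* [22] on the arguments. These are given by finite automata that read the $j$-th elements of all lists together in step $j$. The guards may be arbitrary predicates of these elements and of $b,t,\tilde n$.

**Theorem 6.** *The program in Figure 1 is safe and has finitely many reachable configurations. Neither its timestamped clauses nor its untimed clauses have a solution consisting of Boolean combinations of measure constraints and symbolic automatic relations.*

The proof is in Appendix B.

## 4 Consequences for Automated Verification

The results of this section are proved in Appendix C.

### 4.1 Global Invariants

Given $\kappa$, we view a configuration as a relational structure whose elements are its threads, channels and pending messages. The relations give:

- the channel behind each parameter of each thread;
- the channel of each message, and the order within each queue;
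- the function and the color of each thread, and the color of each message.

A *CMSO invariant over $\kappa$* is an invariant of configurations that is definable in monadic second-order logic with modular counting. It can speak about all threads and queues at once, but it sees neither the spawn tree nor the arrival order across queues.

**Theorem 7.** *If a program has a CMSO invariant over $\kappa$, then both translations have $\kappa$-regular solutions. Some program with four threads and finite data has a regular solution but no CMSO invariant over any coloring.*

**Example 8.** The solver portfolio of [19] times out on the benchmark `client-server`. There a client sends 1 a total of $n$ times, a server increments each request, and the client asserts that the replies sum to $2n$. A global invariant says that every request is 1, every reply is 2, and $\mathit{sum}=2i\land i\le n$ holds at the client's loop head, with the corresponding facts inside the loop bodies. It is first-order over a Presburger coloring, so Theorem 7 yields a regular solution.

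### 4.2 A Verification Procedure

Candidate solutions can be checked in a class larger than the regular one. A *counting interpretation* of the trace clauses consists of a Presburger coloring and, for each $f$, a deterministic finite automaton and a Presburger formula. The automaton reads the colored word $w\#u$. The formula defines $P_f$ in terms of $b$, $\tilde n$, the last state, and the number of uses of each transition.

**Proposition 9.** *For linear programs, it is decidable whether a given counting interpretation is a solution.*

Our procedure enumerates counting interpretations and executions in parallel. It stops when it finds a solution or a failure. By Theorems 3, 4 and 7, it gives the correct answer on every linear program that is unsafe, or that has a regular invariant of spawn trees or a CMSO invariant over a Presburger coloring.

On the following class it always stops. Divide the channel types into *reliable* and *lossy* ones. In a *lossy execution*, messages on lossy channels and whole threads may be deleted at any time. Deleting a thread also deletes the channels on which it receives, and later sends to them have no effect.

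The *thread graph* of a configuration joins two threads if one holds a sender and the other the receiver of the same channel. A set of configurations is *bounded* if it mentions finitely many integers and there is a common bound on the lengths of its reliable queues and of the simple paths in its thread graphs. The numbers of threads and channels, and the lengths of lossy queues, are unrestricted.

**Theorem 10.** *Both translations have a regular solution over a Presburger coloring in each of the following cases.*

1. *The configurations reachable by lossy executions form a bounded set with no failed member.*
2. *The program is safe, its ordinarily reachable configurations form a bounded set, and it sends only the value 0 on lossy channels.*

In particular, the procedure decides safety, under the ordinary semantics, for linear programs that meet the last two conditions of case 2. It does not need to know the bounds.

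## 5 Discussion

**Counting.** Theorem 4 also shows that certain solutions do not exist. The program `msg_count` of [19] spawns $n$ senders and asserts that at most $n$ messages arrive. Consider a reachable tree in which all $n$ messages wait in the main thread's mailbox. For large $n$, pumping this mailbox stays inside any regular invariant and leads to failure. So this program has no regular solution.

It does have a counting solution. Let $F$ solve the untimed clauses, and define $P_\gamma(b,w,u)$ as $F_\gamma(b,\ell)$, where $\ell(c)$ lists the values on port $c$ in $wu$. The arrival clause becomes a tautology, and every other trace clause becomes an instance of an untimed clause. Thus every untimed solution that uses linear arithmetic over the numbers of messages of each Presburger color gives a counting solution.

For `msg_count`, take $\neg b\land|s|\le1$ for a sender and $b\Rightarrow c+|r|>n$ for the receiving loop. For the spawning loop, take $0\le i\le n\Rightarrow\bigl(|s|\le n-i\land(b\Rightarrow|r|>n)\bigr)$.

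**Limits.** Safety is undecidable for finite-data programs with reliable queues [5]. Hence no enumerable class of checkable solutions covers all safe programs. Our results concern the existence of solutions and the termination of a search. We have not implemented the procedure and make no claim about its efficiency.

## 6 Related Work

Prophecy variables are due to Abadi and Lamport [1], and their use in CHC encodings to RustHorn [17]. The language, the timestamped translation and the failure flag are those of Nagatomi et al. [19]. Their completeness theorem does not address the definability of solutions.

Brock and Ackerman [6] showed that separate channel histories do not give a compositional semantics of nondeterministic networks. Jonsson [12] gave a fully abstract trace model of such networks. Our trace translation puts that idea into Horn clauses, with mailboxes and atomic pairs chosen so that Theorem 4 holds.

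The closest earlier work is on network invariants [7, 16, 23], which summarize subnetworks by single processes. Wolper and Lovinfosse [23] observed that finite-state ones need not exist. Abdulla and Jonsson [3] gave sufficient conditions for their existence and related them to inductive invariants. Czerwiński et al. [9] turn a finitely represented invariant of a product of two well-structured systems into a regular separator. The existential quotient in our Lemma 12 follows the idea of these constructions and of [7]. Theorem 4 gives a necessary and sufficient condition, and it covers networks that grow during execution and communicate through unbounded reliable queues.

Regular invariants of trees and of queue contents are standard [4, 20]. The decidability of lossy channel systems [2] and of depth-bounded systems [18] is also known, and our well-quasi-order argument is that of Ding [10]. What Theorem 10 adds is that the thread-modular clauses of these programs have regular solutions.

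Kostyukov et al. [15] separate elementary, size-constrained and regular solutions of CHCs over algebraic data types. Theorem 6 applies to arbitrary measures of individual lists, combined with the automatic relations of [22], and to the clauses of a finite-state program.

## 7 Conclusion

Regular solutions of prophecy-based clauses prove exactly the programs that have regular invariants on spawn trees. At this level, modularity loses no CMSO proof and gains new proofs. Solvers that summarize each timestamped list separately and then use linear arithmetic cannot reach this power. They can reach it with finite-valued catamorphisms when they are given the trace translation.

## A Proofs of Theorems 3 and 4

### A.1 Specifications

A *specification* over a set of ports is a set of pairs $(b,u)$, where $u$ is a word of moves on these ports. For a move $m$, put $m^{-1}S=\{(b,u)\mid(b,mu)\in S\}$, and put $\tau^{-1}S=S$. The tree constructors act monotonically on specifications:

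$$
\begin{aligned}
S_1\parallel S_2&=\{(b_1\lor b_2,u)\mid (b_1,\pi_1u)\in S_1,\ (b_2,\pi_2u)\in S_2\},\\
\mathsf{new}(s,r).S&=\{(b,\mathit{hide}(u))\mid(b,u)\in S,\ u\text{ is }(s,r)\text{-linked}\},\\
\mathsf{clone}(s',s).S&=\{(b,u[s/s'])\mid(b,u)\in S\}.
\end{aligned}
$$

Given an interpretation $P$, put $S_P\langle\gamma,w\rangle=\{(b,u)\mid P_\gamma(b,w,u)\}$, and extend $S_P$ to all trees by these operations. Comparing the trace clauses with the transitions of leaves shows that $P$ is a solution exactly when the following hold.

- **(S1)** $(\mathsf{false},\varepsilon)\in S_P\langle\gamma,w\rangle$. If $\gamma$ is failed, then also $(\mathsf{true},\varepsilon)\in S_P\langle\gamma,w\rangle$.
- **(S2)** If $\langle\gamma,w\rangle\xrightarrow{\alpha}T'$, then $S_P(T')\subseteq\alpha^{-1}S_P\langle\gamma,w\rangle$.
- **(S3)** If $\gamma$ is initial, then $(\mathsf{true},\varepsilon)\notin S_P\langle\gamma,\varepsilon\rangle$.

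### A.2 Solutions and Invariants

**Lemma 11.** *If the trace clauses have a solution $P$, then there is an invariant of spawn trees. It can be chosen $\kappa$-regular if $P$ is.*

*Proof.* Let $\mathcal S$ be the closure of the specifications $S_P\langle\gamma,w\rangle$ under quotients by moves. For $S\in\mathcal S$ over the ports of $T$, define $T:S$ inductively.

- $\langle\gamma,w\rangle:S$ if $S_P\langle\gamma,w\rangle\subseteq S$.
- For a constructor $\mathit{op}$, we have $\mathit{op}(\tilde T):S$ if $\tilde T:\tilde S$ and $\mathit{op}(\tilde S)\subseteq S$ for some $\tilde S$ in $\mathcal S$.

By (S1) and induction, $T:S$ implies $(\mathsf{false},\varepsilon)\in S$. If $T$ is failed, it also implies $(\mathsf{true},\varepsilon)\in S$.

We claim that $T:S$ and $T\xrightarrow{\alpha}T'$ imply $T':\alpha^{-1}S$. The proof is by induction on $T$.

- *Case leaf.* The tree $T'$ is a leaf or one constructor applied to leaves. Give each leaf its own specification $S_P$ and use (S2).
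- *Case $T_1\parallel T_2$.* If $\alpha=\tau$, one side makes a $\tau$-transition and keeps its type. Otherwise side $i$ performs $\pi_i\alpha$, or stays unchanged if this is empty. The claim follows from $(\pi_1\alpha)^{-1}S_1\parallel(\pi_2\alpha)^{-1}S_2=\alpha^{-1}(S_1\parallel S_2)$.
- *Case $\mathsf{new}(s,r).T_1$.* The child performs some $\beta$. Either $\beta=\alpha$ and it mentions neither $s$ nor $r$, or $\beta=s!v+r?v$ and $\alpha=\tau$. In both cases, $\mathsf{new}(s,r).(\beta^{-1}S_1)\subseteq\alpha^{-1}(\mathsf{new}(s,r).S_1)$.
- *Case $\mathsf{clone}(s',s).T_1$.* The child performs some $\beta$ with $\beta[s/s']=\alpha$, and $\mathsf{clone}(s',s).(\beta^{-1}S_1)\subseteq\alpha^{-1}(\mathsf{clone}(s',s).S_1)$.

Let $I$ consist of the closed trees that have a type $S$ with $(\mathsf{true},\varepsilon)\notin S$. It contains the initial trees by (S3), is closed under $\tau$-transitions by the claim, and contains no failed tree.

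Suppose that $P$ is $\kappa$-regular. Each member of $\mathcal S$ is then a pair of left quotients of the finitely many languages defining $P$, under one of finitely many namings. So $\mathcal S$ is finite. Moreover, a finite automaton computes $S_P\langle\gamma,w\rangle$ from the colored call and mailbox. The typing rules therefore define a finite tree automaton for $I$. ∎

**Lemma 12.** *If there is an invariant $I$ of spawn trees, then the trace clauses have a solution. It can be chosen $\kappa$-regular if $I$ is.*

*Proof.* We first treat the regular case. Fix a deterministic bottom-up automaton for $I$, and let $\delta(T)$ be its state on the colored tree $T$. For trees with the same ports, put

$$T\approx T'\iff\delta(T\cdot w)=\delta(T'\cdot w)\text{ for all words } w\text{ of inputs on these ports}.$$

*The relation has finite index.* Let $\mu(w)$ be the transformation of states induced by a mailbox segment $w$. In $T\cdot w$, each leaf receives the subword $w_X$ of inputs on some set $X$ of receiver names. So $\delta(T\cdot w)$ depends on $w$ only through the tuple $(\mu(w_X))_X$. This tuple ranges over a finite set that is independent of $T$. Hence there are finitely many functions $w\mapsto\delta(T\cdot w)$.

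*The relation is a congruence.* Indeed, $(T_1\parallel T_2)\cdot w=(T_1\cdot\pi_1w)\parallel(T_2\cdot\pi_2w)$, and appending commutes with the two unary constructors. The class of $T\cdot e$ depends only on the class $q$ of $T$ and on the port and color of $e$. We denote it by $q\cdot e$.

*The quotient system.* Define transitions between classes as follows.

- $q\xrightarrow{\tau}q'$ if $T\xrightarrow{\tau}T'$ for some $T\in q$ and $T'\in q'$.
- $q\xrightarrow{s!v}q'$ if $T\xrightarrow{s!v'}T'$ for some $T\in q$, $T'\in q'$ and $v'$ of the same color as $v$.
- $q\xrightarrow{e}q\cdot e$, and $q\xrightarrow{o+e}q'\cdot e$ whenever $q\xrightarrow{o}q'$.

Let $L(T)$ consist of the pairs $(b,u)$ such that some path from the class of $T$ spells $u$, ignoring $\tau$. If $b=\mathsf{true}$, we require that the path end in a class containing a failed tree. Clearly $T\xrightarrow{\alpha}T'$ implies $L(T')\subseteq\alpha^{-1}L(T)$. We claim that for each constructor,

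$$\mathit{op}(L(\tilde T))\subseteq L(\mathit{op}(\tilde T)).\tag{$*$}$$

- *Case $\parallel$.* Interleave the two paths along $u$. To lift a transition of one side, compose its witness with any member of the current class of the other side. If a move $o+e$ is divided between the sides, lift $o$ and then append $e$.
- *Case $\mathsf{clone}$.* Apply the constructor to each witness.
- *Case $\mathsf{new}(s,r)$.* Do the same for transitions that mention neither $s$ nor $r$. Every other transition has a label $s!v+r?v$. It has a witness $U\xrightarrow{s!v'}U'$ with $\kappa(v')=\kappa(v)$, and it ends in the class of $U'\cdot r?v$. Then $\mathsf{new}(s,r).U\xrightarrow{\tau}\mathsf{new}(s,r).(U'\cdot r?v')$. This is the required witness, since $U'\cdot r?v'\approx U'\cdot r?v$.

In each case, if the last class of a component contains a failed tree, then so does the last class of the composite. This proves $(*)$.

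*The solution.* Define $P_\gamma(b,w,u)$ to hold if $(b,\rho u)\in L\langle\rho\gamma,\rho w\rangle$ for every injective, type-preserving renaming $\rho$ of the ports of $\gamma$. This definition is invariant under renaming, so it defines predicates $P_f$.

The empty path gives (S1). For (S2), monotonicity and $(*)$ give

$$S_P(T')\subseteq L(T')\subseteq\alpha^{-1}L\langle\gamma,w\rangle.$$

The same holds for each renaming of $\gamma$. Since $S_P$ is invariant under renaming, (S2) follows.

For (S3), note that $I$ is a union of classes. A $\tau$-transition from a class inside $I$ has a witness in $I$, so it leads to a class inside $I$. No such class contains a failed tree.

The solution is $\kappa$-regular. For each of the finitely many renamings, an automaton starts in the class of $\langle\rho\gamma,\varepsilon\rangle$, reads the mailbox by $q\mapsto q\cdot e$, and then follows the quotient system. All of this depends only on colors.

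For an arbitrary invariant $I$, repeat the construction with $\approx$ taken to be equality and with every integer as its own color. Finiteness was used only to obtain regularity. ∎

Lemmas 11 and 12 prove Theorem 3 and the equivalence of (2) and (3) in Theorem 4.

### A.3 Removing Timestamps

**Lemma 13.** *If the timestamped clauses have a $\kappa$-regular solution $F$, then so do the trace clauses.*

*Proof.* On sorted lists, $F$ depends on times only through the timeline, so it extends to rational times. The extension satisfies all clause instances with sorted lists. Indeed, the clauses constrain times only by their order, and every finite set of rationals embeds into the integers in an order-preserving way.

A *timing* of $(w,u)$ is a strictly increasing assignment $\theta$ of rationals to the letters of $wu$, together with a rational $t$ smaller than the time of every letter of $u$. No relation between $t$ and the times in $w$ is required. Let $\ell_\theta$ list the events of $wu$ by port, with their times. These lists are sorted.

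Define $P_\gamma(b,w,u)$ to hold if $F_\gamma(b,t,\ell_\theta)$ holds for every timing. The possible timelines arise from the colored word $wu$ by placing $t$ anywhere before $u$, possibly on a letter of $w$. This is a finite-state transduction, so $P$ is $\kappa$-regular.

The two facts and the goal clause follow directly from their timestamped versions. For the arrival clause, every timing of $(w,eu)$ is a timing of $(we,u)$. For each remaining clause, take a timing $(\theta,t)$ of the head. We give timings of the body atoms to which the corresponding timestamped clause applies.

- *Case call, clone or spawn.* Keep $t$ and the times of all events.
- *Case send.* Let $t'$ be the time of the first future move, and keep the times of the remaining events. Then $t<t'$, and $t'$ precedes all later moves. If the first move is $o+e$, then $e$ keeps its time and becomes the last letter of the mailbox.
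- *Case receive.* Choose $t'$ greater than $t$ and all times in the mailbox, but smaller than all times in $u$. Keep the times of the remaining events.
- *Case new.* Keep $t$. By density, extend $\theta$ to the hidden moves, placing them after $t$ and after the mailbox. The lists of $s$ and $r$ are then equal and sorted. ∎

### A.4 Introducing Timestamps

**Lemma 14.** *If the trace clauses have a $\kappa$-regular solution $P$, then so do the timestamped clauses.*

*Proof.* Suppose that all lists in $\ell$ are sorted, and regard their elements as outputs and inputs with times. An *output order* is a linear order $\prec$ on the outputs along which time never decreases. A *schedule* of $(t,\ell,\prec)$ is a word $w\#u$ that contains each event once and satisfies the following conditions.

- The word $w$ consists of inputs, and $u$ consists of moves.
- The two events of each move $o+e$ have the same time.
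- Time never decreases from left to right, where $\#$ has time $t$.
- The outputs occur in the order $\prec$.

Let $F_\gamma(b,t,\ell)$ be true if some list is unsorted. Otherwise, let it hold if and only if all outputs have time at least $t$ and

$$\exists\prec.\ \ \forall\text{ schedules }w\#u\text{ of }(t,\ell,\prec).\ \ P_\gamma(b,w,u).$$

*Regularity.* Each letter of a timeline contains at most $K$ events. Choosing $\prec$ amounts to annotating each letter with an order of its outputs. Choosing a schedule then amounts to replacing each annotated letter, independently, by one of finitely many words. Regular languages are closed under inverse finite substitution, complement and projection. So $F$ is $\kappa$-regular.

*Validity.* We may assume that the lists in the head of a clause are sorted. The lists in its body are then sorted too. The condition that outputs have time at least $t$ passes from the body to the head in every clause. It remains to choose an output order for the head and to consider an arbitrary schedule for it.

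- *Case facts.* There are no outputs. Use the corresponding trace fact with mailbox $wu$, followed by the arrival clause.

- *Case call or clone.* Use the output order of the body. The schedules of head and body correspond, by renaming $s'$ to $s$ in the case of a clone.

- *Case spawn.* Merge the two output orders by time, breaking ties in favor of the first side. The projections of a schedule of the head are schedules of the two body atoms. Apply the trace clause for spawn.

- *Case send.* The head has one more output $o$, at time $t'$. All outputs of the body have time at least $t'$, so we may put $o$ first. A schedule of the head then has the form $w\#w'mu$, where $w'$ consists of inputs and $m$ is $o$ or $o+e$. Accordingly, $ww'\#u$ or $ww'e\#u$ is a schedule of the body, with $\#$ at time $t'$. The matching send clause gives $P_\gamma(b,ww',mu)$, and the arrival clause gives $P_\gamma(b,w,w'mu)$.

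- *Case receive.* The head has one more input $e$, at time $t_0<t'$. Use the output order of the body. Write a schedule of the head as $w\#w'u$, where $w'$ contains the events after $\#$ whose time is less than $t'$. These are all inputs, because outputs have time at least $t'$. The event $e$ lies in $ww'$, and it is the first input on $r$ there, by sortedness. Deleting it from $ww'\#u$ gives a schedule of the body. Apply the receive clause and then the arrival clause.

- *Case new.* Restrict the body's output order $\prec$ to the outputs of the head, and take a schedule $w\#u$ of the head. Each element $(t_1,v)$ of the new list $l$ gives an output $o=s!v$ and an input $e=r?v$, both at time $t_1\ge t$. Distinct elements have distinct times. Insert the move $o+e$ as follows.
  - If some output of time $t_1$ precedes $o$ in $\prec$, insert it directly after the move containing the last such output.
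  - Otherwise, if $t_1=t$, insert it directly after $\#$.
  - Otherwise, insert it directly after all letters of time less than $t_1$.

  The result $w\#u'$ is a schedule of the body. The word $u'$ is $(s,r)$-linked, and $\mathit{hide}(u')=u$. Apply the trace clause for new.

- *Case goal.* An initial call has no ports, and its only schedule is $\#$. So $F_\gamma(\mathsf{true},t,\emptyset)$ is equivalent to $P_\gamma(\mathsf{true},\varepsilon,\varepsilon)$, which is false. ∎

Lemmas 13 and 14 complete the proof of Theorem 4.

## B Proof of Theorem 6

**The program.** For $i\in\{0,1\}$, helper $i$ repeatedly waits for a request on its own channel and then sends $i$ on a channel shared by both helpers. To obtain a bit, the client sends both requests, receives both answers, and keeps the first. The function `choose` combines three such bits. The main function creates all channels, spawns the helpers and the server, and continues as the client. All values lie in a finite set and all queues have length at most two, so there are finitely many reachable configurations. The variable `bad` is never set, so the program is safe.

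A solution of the untimed clauses gives one of the timestamped clauses, in the same class, by ignoring timestamps. It therefore suffices to consider a solution of the timestamped clauses. Let $F_{\mathit{srv}}$ be its predicate for the start of the server loop with `bad` false.

**Atoms whose truth is forced.** Fix $N$. For $x\in\{0,1\}^N$ and $1\le j\le N$, define three lists.

- $A_x$ has the values $\mathtt{SKIP}^N\,x_1\cdots x_N\,\mathtt{END}$. Its $i$-th timestamp is $100i+60$.
- $B_j$ has $N$ values, of which the $j$-th is 1 and the others are 0. Its $i$-th timestamp is $100(N+i)+61$.
- $C$ has $2N$ zeros. Its $i$-th timestamp is $100i+80$.

We claim that

$$F_{\mathit{srv}}(\mathsf{true},0,A_x,B_j,C)\iff x_j=1.\tag{$**$}$$

Suppose that $x_j=1$. Let the server receive the messages of round $i$ at time $100i+70$ and acknowledge them at time $100i+80$. It sets `bad` in round $N+j$, and it fails on `END` after sending all of $C$. So the atom is derivable, and it holds in every solution.

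Suppose that $x_j=0$. Then no round carries the pair (1, 1), and the client can produce $A_x$ and $B_j$ while receiving $C$. In round $i$, it starts its three races at times $100i$, $100i+10$ and $100i+20$. In each race, the helpers answer one and two time units later, in the required order. The client receives the acknowledgment at time $100i+90$. Thus the atoms of the client and the helpers, with flag $\mathsf{false}$ and time 0, are derivable for suitable sorted lists on the helper channels. If the server atom held, the clauses for spawn, clone and new would derive the atom of the main function with flag $\mathsf{true}$. This contradicts the goal clause, and $(**)$ follows.

**Counting.** Call the map $j\mapsto F_{\mathit{srv}}(\mathsf{true},0,A_x,B_j,C)$ the *row* of $x$. By $(**)$, there are $2^N$ different rows. Suppose that $F_{\mathit{srv}}$ has the form stated in the theorem. We bound the number of rows, with constants independent of $N$.

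Let $h(A_x)\in\mathbb Z^d$ collect all measures of the first list. After quantifier elimination, the measure constraints are Boolean combinations of a fixed number of polynomial inequalities and of congruences modulo a fixed $M$. For fixed $N$ and $j$, all their arguments except $h(A_x)$ are constants. Their truth values for all $j$ are therefore determined by $h(A_x)\bmod M$ and by the signs of $O(N)$ polynomials of bounded degree at $h(A_x)$. A family of $m$ real polynomials of bounded degree in $d$ variables has $O(m^d)$ sign vectors [21]. So there are $O(N^d)$ possibilities.

Now consider an automaton that reads the three lists synchronously. Its first $N$ letters do not depend on $x$, because $A_x$ starts with $N$ skips. Its remaining letters do not depend on $j$, because $B_j$ has length $N$. Hence $x$ affects acceptance only through the set of states from which the remaining letters are accepted. There are constantly many such sets.

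Altogether there are $O(N^d)$ rows. For large $N$ this is less than $2^N$, a contradiction. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 7

We use two standard facts [8]. The inverse image of a CMSO-definable class under an MSO transduction is CMSO-definable. Every CMSO-definable set of words or ranked trees is regular.

The map from colored closed spawn trees to the structures of their configurations is an MSO transduction. Threads, channels and messages are the call nodes, the $\mathsf{new}$ nodes and the mailbox nodes. The channel behind a port is found by walking up the tree to its binder, replacing $s'$ by $s$ at each node $\mathsf{clone}(s',s)$. This walk is MSO-definable because there are finitely many names. The order of a queue is inherited from the mailbox.

The inverse image of a CMSO invariant is thus $\kappa$-regular. It is an invariant by Section 2.2, so Theorem 4 applies.

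For the second statement, delete the channel `ack` from Figure 1, and give each occurring tuple its own color. Let

$$W=\{\mathit{xs}?\mathtt{SKIP},\ \ (\mathit{xs}?0)(\mathit{ys}?0),\ \ (\mathit{xs}?0)(\mathit{ys}?1),\ \ (\mathit{xs}?1)(\mathit{ys}?0)\}.$$

Take the reachable trees from before the server is spawned, together with the trees that satisfy the following conditions.

- The part outside the server's leaf occurs in a reachable tree. There are finitely many such parts, and their steps do not depend on the server.
- The server's call is reached from the start of a round, with `bad` false, by consuming a word $p$ within that round.
- We have $p\,w\,z\in W^*(\varepsilon+\mathit{xs}?\mathtt{END})$. Here $w$ is the server's mailbox, and $z$ is what the client has yet to send in a round that it has already chosen.

The server always consumes the first letter of $w$, and the client moves the first letter of $z$ to the end of $w$. So this set is an invariant. It is regular, and Theorem 4 gives a regular solution.

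Suppose that there were a CMSO invariant $I$. For bit strings $x,y$, let $D(x,y)$ be the configuration in which the client has finished, the helpers are waiting, the server is at its start, and the two queues contain $x\,\mathtt{END}$ and $y$. This configuration is obtained from the word $x\#y$ by an MSO transduction. Hence $\{x\#y\mid D(x,y)\in I\}$ is regular.

Let $\bar x$ be the bitwise complement of $x$. Each $D(x,\bar x)$ is reachable and so lies in $I$. For large $N$, two distinct strings $x,x'\in\{0,1\}^N$ lead to the same state of a deterministic automaton for this language. Then both $D(x,\bar x')$ and $D(x',\bar x)$ lie in $I$. One of them contains the pair (1, 1) and leads to failure, a contradiction. ∎

### C.2 Proof of Proposition 9

Remove the empty colors, which is possible by deciding Presburger sentences. Fix a clause. If it sends or receives a value $v$, distinguish cases on the color of $v$.

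In each case, a finite automaton with one tape for each atom generates the tuples of colored words $w\#u$ that occur in the instances of the clause. It only has to copy, rename, project or delete letters, or to move one letter across $\#$. For a hidden move, it checks that the two events have the same color, since equal values of that color can then be chosen.

Take the product of this automaton with the automata of the interpretation. By Parikh's theorem, the possible tuples of last states and transition counts are effectively Presburger-definable. The remaining conditions concern the integer arguments, the flags, $v$ and its color. They are Presburger-definable because the program is linear. The existence of an instance with a true body and a false head is therefore expressed by a Presburger sentence. ∎

### C.3 Proof of Theorem 10

Write $D\sqsubseteq D'$ if, up to isomorphism, $D$ arises from $D'$ by deleting threads and lossy messages. A sender whose channel has been deleted is simply dangling.

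*Case 1.* Let $R$ be the set of configurations reachable by lossy executions. Let $\mathcal K$ be the class of all configurations, possibly with dangling senders, that use only the integers of $R$ and obey its bounds.

We show that $\sqsubseteq$ is a well-quasi-order on $\mathcal K$. Choose a depth-first search forest of each thread graph. Its height is bounded, and every edge joins a vertex to itself or to an ancestor. Label each vertex with:

- its function, its integers and its reliable queues;
- its connections to itself and to the ancestor at each level, with their directions and parameter positions;
- its lossy queues.

The first two components range over a finite set and are compared by equality. The lossy queues are compared by the subword order. By Higman's lemma, applied to the queues and then once for each level, these forests are well-quasi-ordered by embeddings that preserve roots and parents and respect the order on labels. The labels record all connections, so such an embedding witnesses $\sqsubseteq$.

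The set $R$ is downward closed. Hence there is a finite set $B$ such that $R$ consists of the members of $\mathcal K$ that lie above no member of $B$. Give each of the finitely many relevant tuples of integers its own color, and give all other tuples one further color. Both membership in $\mathcal K$ and lying above a fixed configuration are then first-order properties. So the ordinary configurations in $R$ form a first-order invariant, and Theorem 7 applies.

*Case 2.* Suppose that $D\sqsubseteq D'$, where $D'$ is ordinarily reachable. Any step of a thread in $D$ can be matched by the same thread in $D'$, preserving $\sqsubseteq$. For a receive on a reliable channel, this holds because the two queues are equal. For a receive on a lossy channel, it holds because both queues consist of zeros and the one in $D'$ is at least as long. The other instructions do not inspect queues.

By induction, every configuration reachable by a lossy execution lies below an ordinarily reachable one. Boundedness and the absence of failure pass to smaller configurations, so case 1 applies. ∎
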